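# A Wilks theorem for two-phase nonlinear regression when the phases share an unknown nonignorable missingness mechanism

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a two-phase regression with known change-point, errors independent of the design, and responses missing not at random. The response probability is an unknown positive function of both covariates and response. It is assumed to be the same in the two phases, up to a factor depending on the covariates. The two error densities are positive, unknown and possibly different.

We first identify the two regression functions up to additive constants, provided that their difference has a continuous distribution and that the error laws lie outside an explicit exceptional class. This class contains every pair with a Gaussian member, and no pair whose log-densities are both $o(t^2)$.

Our main result concerns smooth parametric regression functions and smooth errors, under a local exclusion of exceptional laws and some nondegeneracy conditions. A penalized empirical likelihood ratio for the difference of the parameters, computed from the responses in a fixed window, is asymptotically chi-squared. The confidence region has root-$n$ diameter. When the response probabilities stay away from one, the associated estimator is semiparametrically efficient for the windowed data. The common part of the mechanism is never estimated and need not be continuous.

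*Key-words:* Empirical likelihood; Two-phase model; Nonignorable missing response; Binary shadow variable; Identification; Wilks theorem.

*AMS Subject Classification:* 62D10; 62G20; 62J02.

## 1 Introduction

We work with the regression model

$$
Y_i=\begin{cases} m_1(X_i)+\varepsilon_i, & i=1,\dots,k,\\ m_2(X_i)+\varepsilon_i, & i=k+1,\dots,n,\end{cases}\tag{1.1}
$$

where $k$ is known. The covariate $X_i$ is always observed, and $Y_i$ is observed when an indicator $\delta_i$ equals one. In the parametric case $m_j=f(\cdot,\beta_j)$ with $\beta_j\in\mathbb R^d$, and the object of interest is $\gamma=\beta_1-\beta_2$.

Salloum (2014) proposed empirical likelihood regions for $\gamma$ that require no model for the errors. They rely on the responses being missing at random (MAR), so that the probability of observing $Y_i$ does not depend on $Y_i$ given $X_i$. Our aim is to remove MAR while keeping the errors nonparametric. Let $\pi_j(x,y)$ be the response probability in phase $j$. We replace MAR by

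$$
\pi_2(x,y)=\rho(x)\,\pi_1(x,y),\tag{1.2}
$$

with $\pi_1$ and $\rho$ unknown. Every pair of positive MAR mechanisms satisfies (1.2). So does every positive mechanism, however it depends on $(x,y)$, that is unaffected by the change.

When $\rho=1$, the phase is a *shadow variable*: it affects the outcome but not the nonresponse. Existing work with such variables uses one of the following further restrictions.

- Tang et al. (2003), Zhao and Shao (2015) and Zhao and Ma (2022) leave the mechanism unspecified and take a parametric law for the outcome.
- Wang et al. (2014) take a parametric mechanism. Li et al. (2023) combine a logistic mechanism with an unknown error law among respondents.
- D'Haultfœuille (2010) and Miao et al. (2015) leave both unspecified, and use a completeness condition or a continuous shadow variable.

Completeness is not available for a binary shadow variable and a continuous outcome. Beppu and Morikawa (2023) discuss this difficulty and obtain identification from a monotone likelihood ratio and a response model with known link. Zhang et al. (2016) study additive noise models when selection depends on the outcome alone. We know of no root-$n$ inference with a binary shadow variable in which the error laws and the dependence of the mechanism on $(x,y)$ are all nonparametric.

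Our starting point is familiar from case-control studies. Let $g_j=e^{G_j}$ be the error densities, and let $q_j(x,y)=\pi_j(x,y)g_j(y-m_j(x))$ be the conditional sub-densities of the observed responses. Then

$$
\log\frac{q_2(x,y)}{q_1(x,y)}=\log\rho(x)+G_2(y-m_2(x))-G_1(y-m_1(x)),\tag{1.3}
$$

and $\pi_1$ has disappeared. Theorem 3.1 shows that (1.3) determines $m_1,m_2$ up to constants if $m_2(X)-m_1(X)$ has no atoms and the error laws are not exceptional. Theorem 4.1 is the Wilks theorem for $\gamma$, under the additional assumptions (A3)–(A6). These exclude Gaussian errors, $\gamma=0$ and intercept parameters. The exclusion of Gaussian errors is unavoidable in this model (Proposition 3.2).

The main difficulty is that the parameters appear inside unknown functions. Moreover, since $\pi_1$ is only measurable, we cannot assume a smooth least favourable submodel, as in the usual profile likelihood argument (Murphy and van der Vaart, 2000). We use a differential operator that annihilates the unknown functions in (1.3). It gives identification, a stability inequality and positivity of the information. Successive elimination of unknown functions goes back to the Darmois–Skitovich theorem (Kagan et al., 1973). The occurrence of constant-coefficient equations in translation-invariant functional relations is known in web geometry (Marín et al., 2006).

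Section 2 sets out the basic assumptions. Section 3 treats identification and Section 4 the confidence region. An example is given in Section 5, and all proofs in Section 6.

## 2 Hypotheses, notation, assumptions

The letter $C$ denotes a finite constant whose value may change. Derivatives of nonsmooth functions are taken in the sense of distributions. For a real polynomial $Q$, we write $Q(\partial)$ for the corresponding differential operator in one variable. Throughout, we assume:

**(A1)** The triples $(X_i,Y_i,\delta_i)$ are independent, and $X_i$ has law $H$ on a set $\Upsilon$. The functions $m_j$ are measurable. In phase $j$, the error is independent of $X_i$, has mean zero and has density $g_j=e^{G_j}$, with $G_j:\mathbb R\to\mathbb R$ locally integrable.

**(A2)** In phase $j$, $\mathbb P[\delta_i=1\mid X_i=x,Y_i=y]=\pi_j(x,y)>0$, and (1.2) holds.

Put $\varphi_j=G_j''$. We call the pair $(g_1,g_2)$ *exceptional* if one of the following holds.

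**(E1)** For at least one $j$, $\varphi_j$ and $\varphi_j'$ are linearly dependent.

**(E2)** $Q(\partial)\varphi_1=Q(\partial)\varphi_2=0$ for some nonzero polynomial $Q$ of degree at most 3.

**(E3)** Both $\varphi_1$ and $\varphi_2$ are periodic.

Condition (E1) says that one error is Gaussian, or is log-gamma, that is, $G_j(t)=at-be^{\lambda t}+\text{const}$ with $b>0$ and $a/\lambda>0$. Given open intervals $U_1,U_2$, we say that (E1) or (E2) holds *on* $(U_1,U_2)$ if it holds after restricting each $\varphi_j$ to $U_j$.

In the parametric model, a superscript $0$ marks true values. For a given vector $\gamma_0$, we test $H_0:\gamma^0=\gamma_0$ against $H_1:\gamma^0\ne\gamma_0$.

## 3 Model with unspecified regression functions

### 3.1 Identification

A *specification* is a collection $(m_j,g_j,\pi_j)_{j=1,2}$ satisfying (A1) and (A2). Two specifications are *equivalent* if they give the same law to $(X,\delta,\delta Y)$ in each phase.

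**Theorem 3.1.** *Suppose that the law of $m_2(X)-m_1(X)$ has no atoms and that $(g_1,g_2)$ is not exceptional. For every equivalent specification $(\tilde m_j,\tilde g_j,\tilde\pi_j)$, there are constants $\kappa_1,\kappa_2,\vartheta$ such that*

$$
\tilde m_j=m_j+\kappa_j\quad H\text{-a.e.},\qquad \tilde g_j(t-\kappa_j)\propto e^{\vartheta t}g_j(t),\qquad j=1,2.
$$

*If $\rho$ and $\tilde\rho$ are constant, the two specifications coincide almost everywhere.*

The space $\Upsilon$ is arbitrary here, and the competing specification need only satisfy (A1) and (A2).

### 3.2 Exceptional error laws

**Proposition 3.1.** *If $G_j(t)=o(t^2)$ as $|t|\to\infty$ for $j=1,2$, then $(g_1,g_2)$ is not exceptional.*

We do not claim that every exceptional pair is unidentified. However, each clause of the definition is needed, and for linear regression the criterion is exact.

**Proposition 3.2.**

*(i) Suppose that (E1) holds and that $m_2-m_1$ is not a.e. constant. For a suitable mechanism $\pi_1=\pi_2$, there is an equivalent specification in which some $\tilde m_j-m_j$ is not a.e. constant. If one error is Gaussian and the $m_j$ are affine, the $\tilde m_j$ can be taken affine.*

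*(ii) Theorem 3.1 becomes false if (E3) is deleted, or if the degree in (E2) is lowered to 2.*

*(iii) Suppose that the support of $H$ in $\mathbb R^p$ has an interior point and that $m_1,m_2$ are affine with different slopes. If neither error is Gaussian, every equivalent specification with affine regression functions has the same slopes.*

## 4 Model with a parametric regression function

Let now $m_j=f(\cdot,\beta_j)$ and $\theta=(\beta_1,\beta_2)\in\Gamma^2$. The set $\Gamma\subset\mathbb R^d$ is compact and convex, $\beta_1^0,\beta_2^0$ are interior points, and $\Upsilon$ is a compact box in $\mathbb R^p$. Write $\dot f=\partial f/\partial\beta$. The statistician chooses a window $\Omega=\Upsilon\times[y_0,y_1]$ and a point $x_*\in\Upsilon$. We assume:

**(A3)** $k/n\to\tau\in(0,1)$. The law $H$ has a density bounded away from zero, and $\pi_1$ is bounded away from zero on $\Omega$. The functions $f,\log\rho,G_1,G_2$ are infinitely differentiable.

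**(A4)** On any nonempty open subset of $\Upsilon$, $f(\cdot,\beta)-f(\cdot,\tilde\beta)$ is constant only if $\beta=\tilde\beta$, and $e^\top\dot f(\cdot,\beta)$ is constant only if $e=0$. The gradient and Hessian of $s^0=m_2^0-m_1^0$ have no common zero in $\Upsilon$.

**(A5)** Neither (E1) nor (E2) holds on any pair of nonempty open intervals.

**(A6)** For $j=1,2$, we have $y_0<m_j^0(x_*)<y_1$ and $G_j'(y_1-m_j^0(x_*))<G_j'(y_0-m_j^0(x_*))$.

For real-analytic $G_j$, (A5) just says that (E1) and (E2) fail on $\mathbb R$. The last inequality in (A6) holds if, at $x_*$, each outcome density has positive slope at $y_0$ and negative slope at $y_1$.

### 4.1 Test statistic

Let $\mathcal T$ be a compact interval containing all values $y-f(x,\beta)$ with $(x,y)\in\Omega$ and $\beta\in\Gamma$. Fix an integer $r\ge20(p+2)$; we have not tried to minimize it. Write $W^r$ for the $L^2$ Sobolev space of order $r$, and consider the Hilbert space

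$$
\mathcal H=\{h=(A_0,A_1,A_2)\in W^r(\Upsilon)\times W^r(\mathcal T)^2:\ A_1'(0)=0\},
$$

with norm $\|h\|$. In view of (1.3), set

$$
\eta_{\theta,h}(x,y)=A_0(x)+A_2(y-f(x,\beta_2))-A_1(y-f(x,\beta_1)).
$$

The normalization $A_1'(0)=0$ removes the common tilt $\vartheta$ of Theorem 3.1. On a bounded window one could also exchange $\beta_1,\beta_2$ and replace $(A_1,A_2)$ by $(-A_2,-A_1)$. To prevent this, we call $(\theta,h)$ *admissible* if

$$
A_1'(y_1-f(x_*,\beta_1))\le A_1'(y_0-f(x_*,\beta_1)).\tag{4.1}
$$

Let $D_i=\delta_i\mathbf 1\{y_0\le Y_i\le y_1\}$ and $S_i=\mathbf 1\{i>k\}$. The observations with $D_i=1$ form two samples whose density ratio is proportional to $e^\eta$. The unknown $\pi_1$ is absorbed in their baseline law. Empirical likelihood puts free masses on the observed points in place of this law. Since $\eta$ contains a free constant, maximizing over the masses leads to the logistic criterion (Prentice and Pyke, 1979; Qin, 1998)

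$$
\Lambda_n(\eta)=\sum_{i=1}^nD_i\Big\{S_i\eta(X_i,Y_i)-\log\big(1+e^{\eta(X_i,Y_i)}\big)\Big\}.
$$

We add a penalty whose weight does not depend on $n$, and define

$$
M_n(\theta,h)=\Lambda_n(\eta_{\theta,h})-\tfrac12\|h\|^2,\qquad \ell_n(\theta)=\sup\{M_n(\theta,h):(\theta,h)\text{ admissible}\}.
$$

With the convention $\sup\emptyset=-\infty$, the test statistic is

$$
\mathcal Z_{nk}(\gamma)=2\Big\{\sup_{\theta}\ell_n(\theta)-\sup_{\theta:\ \beta_1-\beta_2=\gamma}\ell_n(\theta)\Big\}.
$$

### 4.2 Asymptotic behaviour of the statistic

On $\Omega$, define

$$
\omega=\frac{(1-\tau)q_2}{\tau q_1+(1-\tau)q_2},\qquad d\nu=\omega(1-\omega)\{\tau q_1+(1-\tau)q_2\}\,dH\,dy.
$$

Define $\omega_n,\nu_n$ in the same way with $k/n$ in place of $\tau$. By (1.3), $\eta^0:=\operatorname{logit}\omega_n$ equals $\eta_{\theta^0,h^0}$, where

$$
A_j^0(t)=G_j(t)-G_1'(0)t\quad(j=1,2),\qquad A_0^0=\log\frac{n-k}{k}+\log\rho-G_1'(0)s^0.
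$$

Thus $h^0$ depends on $n$ only through a convergent constant. Put $Nh=\eta_{\theta^0,h}$, which is linear in $h$. Let $\dot\eta$ be the gradient of $\theta\mapsto\eta_{\theta,h^0}$ at $\theta^0$. Let $T$ be the componentwise residual of $\dot\eta$ after projection on the closure of $N\mathcal H$ in $L^2(\nu)$. Finally, set

$$
\mathcal I=\int TT^\top d\nu,\qquad R=(I_d,-I_d).
$$

**Theorem 4.1.** *Under (A1)–(A6), $\mathcal I$ is positive definite. Let $\Sigma=R\mathcal I^{-1}R^\top$. There are random vectors $V_n$, converging in law to $\mathcal N(0,\Sigma)$, such that, uniformly for $z$ in bounded sets,*

$$
\mathcal Z_{nk}(\gamma^0+z/\sqrt n)=(z-V_n)^\top\Sigma^{-1}(z-V_n)+o_{\mathbb P}(1).\tag{4.2}
$$

*In particular, under $H_0$, $\mathcal Z_{nk}(\gamma_0)$ converges in law to $\chi^2_d$. Moreover, for every $c>0$,*

$$
\sup\{|\gamma-\gamma^0|:\mathcal Z_{nk}(\gamma)\le c\}=O_{\mathbb P}(n^{-1/2}).\tag{4.3}
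$$

Let $c_{1-\alpha;d}$ be the $(1-\alpha)$ quantile of $\chi_d^2$. The region

$$
CR_\alpha=\{\gamma:\mathcal Z_{nk}(\gamma)\le c_{1-\alpha;d}\}
$$

therefore has asymptotic coverage $1-\alpha$ and diameter $O_{\mathbb P}(n^{-1/2})$. Also, any estimator $\hat\gamma$ with $\mathcal Z_{nk}(\hat\gamma)\le1/n$ satisfies $\sqrt n(\hat\gamma-\gamma^0)=V_n+o_{\mathbb P}(1)$.

**Proposition 4.1.** *Assume (A1)–(A6), and that $\pi_1,\pi_2$ are bounded away from one on $\Omega$. Consider an estimator of $\gamma$ based on $(X_i,D_i,D_iY_i)_{i\le n}$ that is regular in every smooth parametric submodel of (A1)–(A3) through the true specification. The covariance of its limit law, if finite, is at least $\Sigma$.*

## 5 Example

Take the function used in the simulations of Salloum (2014),

$$
f(x,\beta)=a\,\frac{1-x^b}{b},\qquad\beta=(a,b).
$$

Let $X$ be uniform on $[x_0,1]$ with $x_0>0$, and let $\Gamma$ be a rectangle on which $a,b>0$. Since $\partial_xf=-ax^{b-1}$, the first part of (A4) holds. At a zero of $(s^0)'$ we have $(s^0)''=(b_1^0-b_2^0)a_1^0x^{b_1^0-2}$. A common zero would thus force $\beta_1^0=\beta_2^0$, so (A4) holds whenever $\gamma^0\ne0$.

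Suppose that each error is logistic, or Student with more than one degree of freedom. The statistician does not know this. The log-densities are analytic and $o(t^2)$, so Proposition 3.1 gives (A5). Assumption (A6) holds as soon as $(y_0,y_1)$ contains both $m_j^0(x_*)$.

With $k/n\to\tau\in(0,1)$, Theorem 4.1 then applies to every common positive mechanism bounded away from zero on $\Omega$. For instance, the response may be observed with probability $0.9$ below an unknown measurable curve and $0.2$ above it.

## 6 Appendix

### 6.1 Lemmas

In the first lemma $x$ is a real variable. For $x\in\mathbb R^p$ we apply it along lines, and primes on functions of $x$ denote directional derivatives.

**Lemma 6.1.** *Let $m_1,m_2,w_1,w_2,\sigma$ be smooth functions of $x$. Put*

$$
L_j=\partial_x+w_j'\partial_y,\qquad\mathcal L=(\sigma'L_2-\sigma'')L_1.
$$

*(a) If $\psi=G_2'(y-m_2)-G_1'(y-m_1)$, then*

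$$
L_1\psi=(w_1-m_2)'\varphi_2(y-m_2)-(w_1-m_1)'\varphi_1(y-m_1),\tag{6.1}
$$

$$
\mathcal L\psi=\sum_{j=1}^2(-1)^j\{a_j\varphi_j'(y-m_j)+b_j\varphi_j(y-m_j)\},\tag{6.2}
$$

*where $a_j=\sigma'(w_1-m_j)'(w_2-m_j)'$ and $b_j=\sigma'(w_1-m_j)''-\sigma''(w_1-m_j)'$.*

*(b) Let $\tilde\psi=A_2'(y-w_2)-A_1'(y-w_1)$ for arbitrary distributions $A_1,A_2$, and let $w=w_2-w_1$. For $\{i,j\}=\{1,2\}$,*

$$
L_i\tilde\psi=-w'A_j''(y-w_j),\qquad L_jL_i\tilde\psi=-w''A_j''(y-w_j).\tag{6.3}
$$

*In particular, $\mathcal L\tilde\psi=0$ if $w$ is a constant multiple of $\sigma$.*

**Proof.** Use the product rule and the identity $L_j\{A(y-m)\}=(w_j-m)'A'(y-m)$. ∎

We shall use the fact that a smooth function of one variable has all its derivatives equal to zero at any accumulation point of its zeros. By pairing with test functions, this extends to distribution-valued functions.

**Lemma 6.2.** *For a nonempty open interval $U$, possibly $\mathbb R$, let $B_U$ be the set of $s$ for which*

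$$
\varphi_1,\quad\varphi_1',\quad\varphi_2(\cdot-s),\quad\varphi_2'(\cdot-s)\tag{6.4}
$$

*are linearly dependent on $U$. If $B_U$ is uncountable, then (E1) or (E2) holds on $(U,U-s)$ for some $s$.*

**Proof.** Suppose that (E1) fails on every $(U,U-s)$. The set $B_U$ is closed, as one sees by normalizing the coefficients of a relation. It therefore contains a nonempty perfect set $B$.

Choose $s_*\in B$ at which the rank of (6.4) is maximal on $B$, and a subfamily that is a basis of its span at $s_*$. This subfamily remains a basis for $s\in B$ near $s_*$. Pair it with test functions giving an invertible matrix at $s_*$, and express a remaining member of (6.4) by Cramer's rule. We obtain polynomials $P_s,\tilde P_s$ of degree at most one, not both zero, with coefficients smooth in $s$, such that

$$
v(s):=(P_s(\partial)\varphi_2)(\cdot-s)=\tilde P_s(\partial)\varphi_1\quad\text{on }U\tag{6.5}
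$$

for $s\in B$ near $s_*$. Since (E1) fails, neither polynomial is zero at such $s$. Moving $s_*$ within $B$, we may assume that the degree-one coefficient of $P_s$ either is nonzero at $s_*$ or vanishes on $B$ near $s_*$.

As $B$ is perfect, (6.5) can be differentiated at $s_*$. Hence $v,v',v''$, evaluated at $s_*$, belong to the two-dimensional space $V=\operatorname{span}(\varphi_1,\varphi_1')$. Moreover,

$$
v^{(i)}(s_*)=(P^{[i]}(\partial)\varphi_2)(\cdot-s_*),\qquad P^{[i]}(\zeta)=(\partial_s-\zeta)^iP_s(\zeta)\big|_{s=s_*}.
$$

By the choice of $s_*$, the degree of $P^{[i]}$ is exactly $i+\deg P_{s_*}$.

Suppose that $v,v'$ are independent. Then $v''$ is a combination of them, which gives a nonzero $Q$ of degree at most 3 annihilating $\varphi_2$ on $U-s_*$. It also annihilates $v$ and $v'$, hence $\varphi_1\in V$.

Suppose that $v,v'$ are dependent. Then a nonzero $Q_0$ of degree at most 2 annihilates $\varphi_2$ on $U-s_*$. By (6.5), $Q=Q_0\tilde P_{s_*}$ annihilates both $\varphi_1$ and $\varphi_2$. In both cases (E2) holds. ∎

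The next lemma is deterministic, and it assumes no bound on $h$. Write $\psi^0=\partial_y\eta^0$, which does not depend on $n$. Let $\mathcal T_j$ be the interval $\{y-m_j^0(x):(x,y)\in\Omega\}$.

**Lemma 6.3.** *Assume (A1)–(A6).*

*(a) There is $\epsilon_0>0$ such that every admissible pair with $\epsilon:=\|\partial_y\eta_{\theta,h}-\psi^0\|_{C^2(\Omega)}\le\epsilon_0$ satisfies $|\theta-\theta^0|\le C\epsilon$.*

*(b) The matrix $\mathcal I$ is positive definite.*

*(c) For $h\in\mathcal H$ and $j=1,2$, $\ \|A_j'\|_{C^{p+1}(\mathcal T_j)}\le C\|Nh\|_{C^{p+3}(\Omega)}$.*

**Proof.** Call an interior point $x$ of $\Upsilon$ *good* if $\nabla s^0(x)\ne0$ and the four functions $\varphi_j(y-m_j^0(x))$, $\varphi_j'(y-m_j^0(x))$ are linearly independent on $[y_0,y_1]$. The good points form an open set.

They are also dense. Every ball contains a smaller ball on which $\nabla s^0\ne0$ and all the intervals $(y_0,y_1)-m_1^0(x)$ contain a fixed open interval $U$. On this ball $s^0$ takes uncountably many values, whereas $B_U$ is countable by (A5) and Lemma 6.2.

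*(a)* Take a sequence of admissible pairs with $\epsilon\to0$. We first show that $\theta\to\theta^0$. Write $\beta_2-\beta_1=|\beta_2-\beta_1|e$ with $|e|=1$, and put

$$
w_j=f(\cdot,\beta_j),\qquad\sigma=\int_0^1e^\top\dot f(\cdot,\beta_1+t(\beta_2-\beta_1))\,dt.
$$

By Lemma 6.1(b), $\mathcal L\,\partial_y\eta_{\theta,h}=0$ in every direction. Along a subsequence $\theta\to\theta^*$ and $e$ converges, and the limiting operator annihilates $\psi^0$. Denote the limiting functions by $w_j^*,\sigma^*$. By (A4), $\sigma^*$ is not constant, even if $\beta_1^*=\beta_2^*$.

At a good point where $\nabla\sigma^*\ne0$, (6.2) gives $a_1=a_2=0$ in every direction. Each $a_j$ is a product of three linear forms in the direction, so one of these forms vanishes identically. Therefore $\nabla m_j^0\in\{\nabla w_1^*,\nabla w_2^*\}$ for $j=1,2$. Since $\nabla m_1^0\ne\nabla m_2^0$, the two pairs of gradients agree up to order. By continuity the order is fixed on a small ball. By (A4), either $\theta^*=\theta^0$ or $\theta^*=(\beta_2^0,\beta_1^0)$.

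In the second case, choose a direction at $x_*$ in which $(s^0)'$ or $(s^0)''$ is nonzero. The operators $L_1,L_2$ converge to the true operators in reverse order, and $w_2-w_1\to-s^0$. Comparing (6.3) along the sequence with (6.3) at the truth gives

$$
A_1''(y-f(x_*,\beta_1))\longrightarrow-\varphi_2(y-m_2^0(x_*))
$$

uniformly on $[y_0,y_1]$. The integral of the left side is nonpositive by (4.1), and that of the right side is positive by (A6). This contradiction proves $\theta\to\theta^0$.

Now let $\mathcal L_\theta$ be the operator with $w_j=f(\cdot,\beta_j)$ and $\sigma=w_2-w_1$. Regard $\Phi(\theta)=\mathcal L_\theta\psi^0$ as a continuous function of $(x,y)$ and of the unit direction. It is smooth in $\theta$. By Lemma 6.1(b), $\Phi(\theta^0)=0$ and $\|\Phi(\theta)\|_\infty\le C\epsilon$.

For $t=(t_1,t_2)\in\mathbb R^{2d}$, the derivative $\Phi'(\theta^0)t$ has the form (6.2), with $a_j$ replaced by

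$$
\pm\{(s^0)'\}^2\,\{t_j^\top\dot f(\cdot,\beta_j^0)\}'.
$$

If $\Phi'(\theta^0)t=0$, the gradient of $t_j^\top\dot f(\cdot,\beta_j^0)$ thus vanishes at all good points, and $t=0$ by (A4). Hence $\Phi'(\theta^0)$ is injective, and $|\theta-\theta^0|\le C\|\Phi(\theta)\|_\infty$ near $\theta^0$. This proves (a).

*(b)* Differentiating the identity $\mathcal L_\theta\partial_y\eta_{\theta,h^0}=0$ gives

$$
\mathcal L_{\theta^0}\partial_y(t^\top\dot\eta)=-\Phi'(\theta^0)t.
$$

If $t^\top\mathcal It=0$, then $t^\top\dot\eta$ is an $L^2(\nu)$ limit of functions $Nh$. The density of $\nu$ is bounded away from zero, so the convergence also holds in distributions. The operator $\mathcal L_{\theta^0}\partial_y$ annihilates every $Nh$, and therefore annihilates $t^\top\dot\eta$. Thus $t=0$.

*(c)* By (A4) and compactness, at each $x$ there is a unit direction in which $|(s^0)'|+|(s^0)''|\ge1/C$. Formula (6.3), differentiated up to $p$ times in $y$, bounds the derivatives of $A_j$ of orders $2,\dots,p+2$ on $\mathcal T_j$. Since $0\in\mathcal T_1$ and $A_1'(0)=0$, this also bounds $A_1'$. Finally, $A_2'(y-m_2^0)=\partial_yNh+A_1'(y-m_1^0)$. ∎

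For the stochastic part, let $\|\cdot\|_j$ be the norm of $W^j(\Omega)$, and put

$$
l_0=p+1,\qquad l=2p+4,\qquad a=\tfrac1{20},\qquad[\xi]_n^2=n\|\xi\|_0^2+\|\xi\|_r^2.
$$

We use three standard facts (Adams and Fournier, 2003): $\|\xi\|_{C^j}\le C\|\xi\|_{j+l_0}$; $\|\xi^2\|_{l_0}\le C\|\xi\|_{l_0}^2$; and $\|\xi\|_j\le C\|\xi\|_0^{1-j/r}\|\xi\|_r^{j/r}$ for $j\le r$. Since $r\ge10l$, the last one gives

$$
\|\xi\|_{l_0}\le Cn^{(a-1)/2}[\xi]_n,\qquad\|\xi\|_l\le Cn^{a-1/2}[\xi]_n.\tag{6.6}
$$

Define

$$
\mathbb G_n(\xi)=n^{-1/2}\sum_iD_i\{S_i-\omega_n(X_i,Y_i)\}\,\xi(X_i,Y_i).
$$

The two phases contribute means $-\sqrt n\int\xi\,d\nu_n$ and $\sqrt n\int\xi\,d\nu_n$. Hence $\mathbb G_n(\xi)$ is centred, and its variance is at most $\int\xi^2d\nu_n$.

**Lemma 6.4.** *Assume (A1)–(A6). Uniformly in $\xi\in W^{l_0}(\Omega)$, we have $|\mathbb G_n(\xi)|\le O_{\mathbb P}(1)\|\xi\|_{l_0}$ and*

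$$
\Lambda_n(\eta^0+\xi)-\Lambda_n(\eta^0)=\sqrt n\,\mathbb G_n(\xi)-\frac n2\int\xi^2d\nu_n+O_{\mathbb P}\big(\sqrt n\|\xi\|_{l_0}^2+n\|\xi\|_{l_0}^3\big).\tag{6.7}
$$

*There is $C_0$ such that, for each fixed $K$, with probability tending to one, every admissible pair with $M_n(\theta,h)\ge M_n(\theta^0,h^0)-K$ belongs to*

$$
\mathcal K_n=\{(\theta,h):\ |\theta-\theta^0|\le C_0n^{2a-1/2},\ \ \|h\|\le n^a,\ \ \|N(h-h^0)\|_l\le C_0n^{3a-1/2}\}.
$$

**Proof.** Point evaluations are uniformly bounded functionals on the Hilbert space $W^{l_0}(\Omega)$. Thus $\mathbb G_n$ is $n^{-1/2}$ times a centred sum of independent bounded elements of its dual, and its norm has bounded second moment. For the same reason, the functional

$$
\xi\longmapsto n^{-1}\sum_iD_i\{\omega_n(1-\omega_n)\xi\}(X_i,Y_i)-\int\xi\,d\nu_n
$$

has norm $O_{\mathbb P}(n^{-1/2})$. Apply it to $\xi^2$. Since $\log(1+e^u)$ has a bounded third derivative, Taylor's formula gives (6.7).

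By the chain rule, integrating first in $y$, we have $\|\eta_{\theta,h}\|_r\le C\|h\|$ uniformly in $\theta$. Hence, for some $c_0>0$, $M_n(\theta,h)-\Lambda_n(\eta^0)\le\Psi_n(\eta_{\theta,h}-\eta^0)$, where

$$
\Psi_n(\xi)=\Lambda_n(\eta^0+\xi)-\Lambda_n(\eta^0)-c_0\|\eta^0+\xi\|_r^2.
$$

This function is concave, and $\Psi_n(0)$ is bounded. On the ball $[\xi]_n\le n^a$, (6.6) shows that the linear term in (6.7) is $O_{\mathbb P}(n^{3a/2})$ and that the remainder is $o_{\mathbb P}(1)$. The densities of the $\nu_n$ are bounded away from zero, so on this ball

$$
\Psi_n(\xi)\le O_{\mathbb P}(n^{3a/2})-[\xi]_n^2/C.
$$

The supremum of $\Psi_n$ on the boundary therefore tends to $-\infty$ in probability. By concavity, so does its supremum outside the ball.

With probability tending to one, all the pairs under consideration thus satisfy $[\eta_{\theta,h}-\eta^0]_n\le n^a$. Their defining inequality and (6.7) then give $\|h\|^2=O_{\mathbb P}(n^{3a/2})$. By (6.6), $\|\eta_{\theta,h}-\eta^0\|_l\le Cn^{2a-1/2}$, and Lemma 6.3(a) gives the bound on $\theta$. The last bound follows from $\|\eta_{\theta,h}-Nh\|_l\le C\|h\|\,|\theta-\theta^0|$. ∎

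### 6.2 Proofs of the propositions and theorems

**Proof of Theorem 3.1.** Equivalent specifications have the same $q_1,q_2$ almost everywhere. For $z=(s,u,v)\in\mathbb R^3$, define the distribution

$$
F(z)=G_2'(\cdot-s)-G_1'-\tilde G_2'(\cdot-u)+\tilde G_1'(\cdot-v).
$$

It depends smoothly on $z$. Differentiating (1.3) in $y$ shows that $F$ vanishes almost surely at the random point

$$
(m_2-m_1,\ \tilde m_2-m_1,\ \tilde m_1-m_1)(X).
$$

Hence $F$ vanishes on the support $\mathcal C$ of the law of this point. The first coordinate has no atoms, so $\mathcal C$ has no isolated points. By Lemma 6.2, $B_{\mathbb R}$ is countable, so the first coordinate almost surely avoids it.

Fix $z_0=(s,u,v)\in\mathcal C$ with $s\notin B_{\mathbb R}$. Differentiating the distribution $F(z_0)=0$ gives

$$
\varphi_2(\cdot-s)-\varphi_1=\tilde\varphi_2(\cdot-u)-\tilde\varphi_1(\cdot-v).\tag{6.8}
$$

The span of the three partial derivatives of $F$ at $z_0$ therefore contains $\varphi_2(\cdot-s)$ and $\varphi_1$, which are independent. So we can pair $F$ with two test functions to obtain a map $\mathbb R^3\to\mathbb R^2$ of rank two at $z_0$. By the implicit function theorem, near $z_0$ the set $\mathcal C$ lies on a smooth curve with nonzero velocity. Since $z_0$ is not isolated, all derivatives of $F$ along this curve vanish at $z_0$.

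Apply Lemma 6.1 along the curve, with $(m_1,m_2,w_1,w_2)$ replaced by $(0,s,v,u)$ and $\sigma=u-v$. At $z_0$, (6.1) and (6.3) give

$$
(v'-s')\varphi_2(\cdot-s)-v'\varphi_1=(v'-u')\tilde\varphi_2(\cdot-u).\tag{6.9}
$$

If $u'=v'$, independence gives $s'=u'=v'=0$, which is impossible. Thus $\sigma'\ne0$. Now (6.2) and the independence of (6.4) yield

$$
u'v'=0,\qquad(u'-s')(v'-s')=0.\tag{6.10}
$$

Exactly one of $u',v'$ is zero. Note also that $\tilde\varphi_j\ne0$, because a log-density on $\mathbb R$ cannot be affine.

Suppose that $u'=0$. Then (6.8) and (6.9) give $s'\varphi_2(\cdot-s)=-v'\tilde\varphi_1(\cdot-v)$. Hence $s'\ne0$, and $v'=s'$ by (6.10). It follows that $g_2(t-s)\tilde g_1(t-v)$ is the exponential of an affine function. Its square root is integrable by the Cauchy–Schwarz inequality, a contradiction.

Therefore $v'=0$, and (6.9) reads $s'\varphi_2(\cdot-s)=u'\tilde\varphi_2(\cdot-u)$. Again $s'\ne0$, and $u'=s'$ by (6.10). Together with (6.8), this proves that, for almost every $x$,

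$$
\tilde\varphi_j(\cdot-\kappa_j(x))=\varphi_j,\qquad\text{where }\kappa_j=\tilde m_j-m_j,\quad j=1,2.
$$

Thus $\tilde G_j'(\cdot-\kappa_j(x))-G_j'$ is a constant $\vartheta(x)$. It is the same for both $j$, because $F=0$.

Any nonzero difference of two such values of $\kappa_j$ is a period of $\varphi_j$. Since (E3) fails, one of the $\kappa_j$ is almost everywhere constant, and hence so is $\vartheta$. For each $j$, $\tilde g_j(\cdot-\kappa_j(x))$ is then the probability density proportional to $e^{\vartheta t}g_j(t)$. Distinct translates of a probability density are distinct, so both $\kappa_j$ are constant.

If $\rho$ and $\tilde\rho$ are constant, (1.3) shows that $\vartheta(m_2-m_1)$ is constant, so $\vartheta=0$. The errors have mean zero, so $\kappa_j=0$. Equality of the $q_j$ then gives equality of the $\pi_j$. ∎

**Proof of Proposition 3.1.** If $G_j''$ is periodic, then $G_j$ is the sum of a polynomial of degree at most two and a periodic function. The growth condition removes the quadratic term, and then $e^{G_j}$ is not integrable.

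Under (E1) or (E2), some $G_j$ is an exponential polynomial. Being $o(t^2)$ at both ends, it has the form $b_0(t)+tb_1(t)$, where $b_0,b_1$ are finite trigonometric sums. Either $b_1\equiv0$, or, by almost periodicity, $b_1$ takes one and the same sign on a set of infinite measure in each half-line. In both cases $G_j$ is bounded below on a set of infinite measure, which is impossible. ∎

**Proof of Proposition 3.2.** Suppose that $(m_j,g_j)$ and $(\tilde m_j,\tilde g_j)$ give the same function $\psi=G_2'(y-m_2)-G_1'(y-m_1)$. Put $r_j=\tilde g_j(y-\tilde m_j)/g_j(y-m_j)$. Then $r_2/r_1$ depends only on $x$. The mechanisms

$$
\pi_1=\pi_2=\min(1,r_1,r_2),\qquad\tilde\pi_j=\pi_j/r_j
$$

satisfy (A2) and make the specifications equivalent. Recentring the new errors only adds constants to the $\tilde m_j$. For (i) and (ii), it therefore suffices to give two representations of one $\psi$.

*(i)* By symmetry, assume that (E1) holds for $j=2$, and keep $\tilde m_1=m_1$. If $g_2$ is the $\mathcal N(0,v)$ density, let $\tilde g_2$ be the $\mathcal N(0,v/2)$ density and take

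$$
\tilde g_1(t)\propto g_1(t)e^{-t^2/(2v)},\qquad\tilde m_2=(m_1+m_2)/2.
$$

If $G_2(t)=at-be^{\lambda t}+\text{const}$, take

$$
\tilde g_2=g_2,\qquad\tilde g_1(t)\propto g_1(t)\exp(-be^{\lambda t}),\qquad e^{-\lambda\tilde m_2}=e^{-\lambda m_1}+e^{-\lambda m_2}.
$$

*(ii)* Let $X$ be uniform on $[0,1]$. Take $g_1=g_2\propto\exp(-t^2/2+\cos t+\cos2t)$, $m_1=0$ and $m_2(x)=x$. This pair satisfies (E3) only. Adding $2\pi\mathbf 1\{x<1/2\}$ to both regression functions leaves $\psi$ unchanged.

Next take $g_1\propto\exp(-t^4/4-3t^2/2)$, $g_2\propto\exp(-t^4/4)$, $m_1=\sinh x$ and $m_2=\cosh x$. This pair satisfies (E2) only, with minimal degree 3. Put $(\tilde g_1,\tilde g_2)=(g_2,g_1)$ and $(\tilde m_1,\tilde m_2)=(-m_2,-m_1)$. Then $\psi-\tilde\psi=6y(1+\sinh^2x-\cosh^2x)=0$.

*(iii)* By continuity, $\psi=\tilde\psi$ for $x$ in a ball. Restrict to a segment along which every nonconstant difference of two of the four affine functions has nonzero derivative. Apply Lemma 6.1 with $w_j=\tilde m_j$ and $\sigma=w_2-w_1$. Formula (6.2) gives $a_2\varphi_2'(\cdot-s)=a_1\varphi_1'$ for $s$ in an interval, with constant $a_j$.

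If $a_2\ne0$, differentiation in $s$ shows that $G_2$ is a polynomial of degree at most 3, so $g_2$ is Gaussian. Thus $a_2=0$, and then $a_1=0$ because $g_1$ is not Gaussian. If $\sigma'=0$, the same argument applied to (6.1) gives $m_1'=w_1'=m_2'$, which is false. Hence $\{w_1',w_2'\}=\{m_1',m_2'\}$.

If the order were reversed, (6.1) and (6.3) would give $\tilde\varphi_2(y-w_2)=-\varphi_1(y-m_1)$. This is excluded by the Cauchy–Schwarz argument used for Theorem 3.1. So $w_j'=m_j'$, and the slopes agree by the choice of the segment. ∎

**Proof of Theorem 4.1.** Positivity of $\mathcal I$ is Lemma 6.3(b).

*Step 1: linearization.* For $(\theta,h)\in\Gamma^2\times\mathcal H$, put

$$
\xi=(\theta-\theta^0)^\top\dot\eta+N(h-h^0),\qquad J_n(\theta,h)=\sqrt n\,\mathbb G_n(\xi)-\frac n2\int\xi^2d\nu_n-\frac12\|h\|^2.
$$

The gradient of $\theta\mapsto\eta_{\theta,h}$ at $\theta^0$ differs from $\dot\eta$ by the terms $\pm(A_j-A_j^0)'(y-m_j^0)\dot f(x,\beta_j^0)$. By Lemma 6.3(c), their $W^{l_0}$ norms are at most $C\|N(h-h^0)\|_l$. The second-order Taylor remainder in $\theta$ has $W^{l_0}$ norm at most $C\|h\|\,|\theta-\theta^0|^2$. On $\mathcal K_n$, therefore,

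$$
\|\xi\|_{l_0}\le Cn^{3a-1/2},\qquad\|\eta_{\theta,h}-\eta^0-\xi\|_{l_0}\le Cn^{5a-1}.
$$

Substitution in (6.7) gives

$$
\sup_{\mathcal K_n}|M_n-\Lambda_n(\eta^0)-J_n|=O_{\mathbb P}(n^{9a-1/2})=o_{\mathbb P}(1).\tag{6.11}
$$

By Lemma 6.3(c) again, on $\mathcal K_n$ both sides of (4.1) are within $O(n^{3a-1/2})$ of their true values. By (A6), every point of $\mathcal K_n$ is admissible for large $n$.

*Step 2: the quadratic problem.* Let each of the $2d$ components of $u_n\in\mathcal H^{2d}$ minimize

$$
\int(\dot\eta-Nu)^2d\nu_n+\|u\|^2/n,\tag{6.12}
$$

with the corresponding component of $\dot\eta$. Put $T_n=\dot\eta-Nu_n$. The normal equations are $\int T_n\,Nh\,d\nu_n=\langle u_n,h\rangle/n$ for all $h\in\mathcal H$. Write $t=\sqrt n(\theta-\theta^0)$. Expanding the squares gives the exact identity

$$
J_n(\theta,h-t^\top u_n/\sqrt n)=J_n(\theta^0,h)+t^\top\Delta_n-\tfrac12t^\top\mathcal I_nt,
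$$

where

$$
\Delta_n=\mathbb G_n(T_n)+\frac{\langle u_n,h^0\rangle}{\sqrt n},\qquad t^\top\mathcal I_nt=\int(t^\top T_n)^2d\nu_n+\frac{\|t^\top u_n\|^2}{n}.
$$

The function $J_n(\theta,\cdot)$ is continuous and strongly concave, so it has a maximizer. Consequently

$$
\max_hJ_n(\theta,h)-\max_hJ_n(\theta^0,h)=t^\top\Delta_n-\tfrac12t^\top\mathcal I_nt.\tag{6.13}
$$

We have $d\nu_n/d\nu\to1$ uniformly. Consider one component. Comparison with fixed $u$ shows that the minimum in (6.12) has upper limit at most $\int T^2d\nu$. By Pythagoras' theorem, this minimum is at least

$$
(1-o(1))\Big\{\int T^2d\nu+\int(T_n-T)^2d\nu\Big\}+\|u_n\|^2/n.
$$

Hence $T_n\to T$ in $L^2(\nu)$ and $\|u_n\|^2/n\to0$. As $T_n$ is nonrandom, it follows that $\mathcal I_n\to\mathcal I$ and $\Delta_n=\mathbb G_n(T)+o_{\mathbb P}(1)$.

Constants belong to $N\mathcal H$, so $\int T\,d\nu=0$. The mean of a summand of $\sqrt n\,\mathbb G_n(T)$ therefore tends to zero in each phase, and the covariance of $\mathbb G_n(T)$ tends to $\mathcal I$. The summands are dominated by the square-integrable variables $D_i|T(X_i,Y_i)|$. By Lindeberg's theorem, $\Delta_n$ converges in law to $\mathcal N(0,\mathcal I)$.

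*Step 3: the profile likelihood.* Let $t$ range over a bounded set. Since $\|\xi\|_r\le C(1+\|h\|)$, (6.6) and Lemma 6.4 give

$$
J_n(\theta,h)\le O_{\mathbb P}(n^{a/2})[\xi]_n-([\xi]_n^2+\|h\|^2)/C+C.
$$

Also $J_n(\theta,h^0)=O_{\mathbb P}(1)$. The maximizer of $J_n(\theta,\cdot)$ thus satisfies $[\xi]_n+\|h\|=O_{\mathbb P}(n^{a/2})$, uniformly in $t$. By (6.6), the corresponding pairs lie in $\mathcal K_n$ with probability tending to one. Then (6.11) gives

$$
\ell_n(\theta)\ge\Lambda_n(\eta^0)+\max_hJ_n(\theta,h)+o_{\mathbb P}(1).\tag{6.14}
$$

In particular, $\ell_n(\theta)\ge M_n(\theta^0,h^0)-O_{\mathbb P}(1)$ for bounded $t$.

For each fixed $K$, Lemma 6.4 and (6.11) give the reverse of (6.14), uniformly over all $\theta\in\Gamma^2$ with $\ell_n(\theta)>M_n(\theta^0,h^0)-K$. Taking $K$ large and using (6.13), we obtain, uniformly for bounded $t$,

$$
\ell_n(\theta^0+t/\sqrt n)-\ell_n(\theta^0)=t^\top\Delta_n-\tfrac12t^\top\mathcal It+o_{\mathbb P}(1).\tag{6.15}
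$$

Since $\ell_n(\theta^0)\ge M_n(\theta^0,h^0)$, the reverse inequality also applies to every $\theta$ with $\ell_n(\theta)>\ell_n(\theta^0)-K$. For such $\theta$ it gives $-K\le t^\top\Delta_n-\frac12t^\top\mathcal I_nt+o_{\mathbb P}(1)$. As $\mathcal I$ is positive definite,

$$
\sup\{\sqrt n\,|\theta-\theta^0|:\ell_n(\theta)>\ell_n(\theta^0)-K\}=O_{\mathbb P}(1).\tag{6.16}
$$

This proves (4.3).

By (6.15) and (6.16), for bounded $z$ both suprema in $\mathcal Z_{nk}(\gamma^0+z/\sqrt n)$ may be restricted to a bounded set of $t$, with probability arbitrarily close to one. Put $\hat t=\mathcal I^{-1}\Delta_n$. Then

$$
\mathcal Z_{nk}(\gamma^0+z/\sqrt n)=\min_{Rt=z}(t-\hat t)^\top\mathcal I(t-\hat t)+o_{\mathbb P}(1).
$$

This is (4.2) with $V_n=R\hat t$. ∎

**Proof of Proposition 4.1.** Fix $u\in\mathcal H^{2d}$ with smooth components. For $\theta$ near $\theta^0$, put $h_\theta=h^0-(\theta-\theta^0)^\top u$ and $\zeta_\theta=\eta_{\theta,h_\theta}-\eta^0$. On $\Omega$, define

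$$
q_{1,\theta}=q_1e^{-\omega\zeta_\theta},\qquad q_{2,\theta}=q_2e^{(1-\omega)\zeta_\theta}.
$$

These sub-densities come from a specification with parameter $\theta$. To see this, add to $G_j$ on $\mathcal T$ the $A_j$ component of $h_\theta-h^0$. This perturbation is small, so the result extends to the logarithm of a smooth positive density $g_{j,\theta}$ with mean zero. On $\Omega$, set $\pi_{j,\theta}=q_{j,\theta}/g_{j,\theta}(y-f(x,\beta_j))$. These functions are bounded away from zero and one, and their ratio is a smooth function of $x$. Extend them outside $\Omega$ with the same ratio.

This submodel is locally asymptotically normal. With $T_u=\dot\eta-Nu$, its score in phase $j$, where $S=j-1$, is

$$
D(S-\omega)T_u-(1-D)\,\frac{\int_{y_0}^{y_1}(S-\omega)T_u\,q_j\,dy}{1-\int_{y_0}^{y_1}q_j\,dy}.
$$

The score depends continuously on $T_u\in L^2(\nu)$, and $u$ can be chosen so that $T_u$ is arbitrarily close to $T$. When $T_u$ is replaced by $T$, the second term vanishes. Indeed, $(S-\omega)q_j\,dH\,dy$ is a constant multiple of $d\nu$, and $T$ is orthogonal to all square-integrable functions of $x$. Hence the limiting information per observation can be made arbitrarily close to $\mathcal I$.

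By the convolution theorem (van der Vaart and Wellner, 1996, Theorem 3.11.2), a regular estimator of $R\theta$ in a locally asymptotically normal model with nonsingular information $\mathcal I_u$ has limiting covariance at least $R\mathcal I_u^{-1}R^\top$. Let $\mathcal I_u\to\mathcal I$. ∎
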